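# Sample Complexity of Spatiotemporal Tubes for Temporal Reach-Avoid-Stay Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many points of the unsafe set a scenario program needs in order to certify a spatiotemporal tube with margin $\eta$. For two outputs, the certificate of Das, Basu and Jagtap uses of order $\eta^{-3}$ samples. We consider box-shaped tubes in a bounded output space, with a fixed minimum width and bounded first and second derivatives. We prove that $O(\eta^{-29/15-\varepsilon})$ suitably chosen samples suffice for every compact unsafe set. We also construct unsafe sets that require $\Omega(\eta^{-7/4+\varepsilon})$ samples, even for cubic tubes. The optimal exponent therefore lies in $[7/4,29/15]$, although we do not determine it. For $n\ge3$ outputs it lies in $[n-1/4,n]$.

The planar upper bound rests on a new incidence theorem. A sequence of points in the unit square, each on a line that misses all *earlier* points by $\delta$, has length $O(\delta^{-3/2-\varepsilon})$. This exponent is sharp, and the result strengthens a theorem of Cohen, Pohoata and Zakharov. It also gives the sharp worst-case exponent of counterexample-guided sampling for scalar tubes with the same derivative bounds and no fixed minimum width.

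## 1 Introduction

A temporal reach-avoid-stay task requires the output of a system to reach a target on time while avoiding moving obstacles. Das, Basu and Jagtap [1] solve such tasks by first computing a spatiotemporal tube (STT), a moving box that misses the obstacles. They replace the infinitely many avoidance constraints by a scenario optimization program (SOP) with one constraint per sampled obstacle point. Their Theorem 3.1 certifies a solution with margin $\eta$ if the samples form a net of mesh proportional to $\eta$. For $n$ outputs and an unsafe set with interior, this takes of order $\eta^{-(n+1)}$ samples, each adding a disjunctive constraint.

Lipschitz certificates are also used in later work on STTs [2]. Random scenario methods [3] bound the probability of a violation, but do not exclude one. Lower bounds for arbitrary Lipschitz constraints, as in [4], do not use the geometry of a tube. To our knowledge, the number of samples needed for a deterministic STT certificate has not been studied.

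The closest mathematical work concerns the *minimal distance problem*. Suppose that $N$ points in the unit square each lie on a line that misses all the other points by $\delta$. Cohen, Pohoata and Zakharov [5] proved that $N\le\delta^{-3/2-o(1)}$. Building on [6], Pohoata [7] showed that the exponent is sharp. A face of a tube imposes a one-sided constraint, which excludes incidences in only one order. The theorem of [5] does not cover this case.

In this paper, we prove the ordered version of that theorem (Section 3). We combine it with the multilinear Kakeya inequality to obtain the exponent $29/15$ for two outputs, under fixed bounds on tube width and derivatives (Section 4). This is below the exponent $2$ needed to cover even a surface in space-time. Section 5 gives the lower bound and treats counterexample-guided sampling.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

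We write $[a;b]$ for an interval of integers, $\mathbf 1$ for the all-ones vector, and $\max(y)$ for the largest coordinate of a vector $y$. The notation $P\lesssim Q$ means $P\le CQ$. Constants may depend on $\varepsilon$ and on the parameters $n,A,d$ below, but not on $\eta$ or $\delta$.

### 2.2 Tube Definition

We normalize the time horizon to $[0,1]$. A tube is a moving box
$$\Gamma(t)=\prod_{k=1}^n[\gamma_{k,L}(t),\gamma_{k,U}(t)].$$
Fix $A\ge2$ and $0<d\le1$.

**Assumption 1.** Every boundary function $\gamma$ is $C^2$ with $|\gamma|,|\dot\gamma|,|\ddot\gamma|\le A$, and $\gamma_{k,U}-\gamma_{k,L}\ge d$ for all $k$.

Here $d$ is the minimum separation imposed in [1]. For polynomials of fixed degree in a bounded output space, the derivative bounds hold with a suitable $A$ by Markov's inequality.

### 2.3 Problem Formulation

Let $\mathbf W\subset[0,1]\times\mathbb R^n$ be a compact space-time unsafe set. A tube *clears* a point $(t,y)$ by $\eta$ if the $\ell^\infty$ distance from $y$ to $\Gamma(t)$ is at least $\eta$. This is the avoidance constraint of the SOP in [1] at objective value $-\eta$. The other constraints of that program do not involve $\mathbf W$.

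**Definition 2.1.** A set $S\subset\mathbf W$ is *$\eta$-sound* if every tube that satisfies Assumption 1 and clears all of $S$ by $\eta$ is disjoint from $\mathbf W$. Let $N(\mathbf W,\eta)$ be the least size of such a set.

**Problem 2.2.** Determine the growth of $N_n(\eta)=\sup_{\mathbf W}N(\mathbf W,\eta)$ as $\eta\to0$.

The samples may be chosen with full knowledge of $\mathbf W$. A lower bound on $N_n(\eta)$ therefore applies to every sampling rule.

## 3 An Ordered Incidence Theorem

A *flag* $(t_i,x_i,s_i)$ consists of the point $(t_i,x_i)$ and the line $\ell_i$ through it with slope $s_i$. Put
$$X_{ij}=x_j-x_i-s_i(t_j-t_i).$$

We use the boxes, uniformization and coarse-to-fine strategy of [5]. The new ingredients are an ordered incidence count and a maximum principle. We first state the two tools needed.

**Lemma 3.1 (High-low inequality [5, Theorem 1.7]).** There is a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-2/5,2/5]$ and to $0$ outside $[-3/5,3/5]$, with the following property. Let $P\subset[-1,1]^2$ be a finite set and $\mathcal L$ a finite set of lines meeting that square. Put $J_w=w^{-1}\sum_{p\in P,\ell\in\mathcal L}\chi(\operatorname{dist}(p,\ell)/w)$. Then
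$$|J_w-J_{w/2}|\lesssim w^{-3/2}\big(|P|\,|\mathcal L|\,M_PM_{\mathcal L}\big)^{1/2},$$
where $M_P$ and $M_{\mathcal L}$ are the largest numbers of points and of lines in a ball of radius $w$.

Lines are compared here by direction and distance from the origin. For slopes in $[0,1]$, a ball of lines is covered by $O(1)$ squares of side $w$ in the slope-intercept plane.

**Lemma 3.2 (Maximum principle).** Let $\kappa$ be Lipschitz on the triangle $\{z\in[0,\infty)^2:z_1+z_2\le1\}$. Suppose that
$$\kappa(z+ke_1)+\kappa(z+ke_2)-\kappa(z+ke_1+ke_2)\le\sup_{m\ge k}\frac{\kappa(z+me_1)+\kappa(z+me_2)}2\tag{1}$$
whenever $k>0$ and both $z$ and $z+ke_1+ke_2$ are in the domain. The supremum is over those $m$ for which the expression is defined. Then $\kappa(0)\le\max_{z_1+z_2=1}\kappa(z)$.

Lemma 3.2 is proved in Appendix A.

**Theorem 3.3.** Let $\varepsilon>0$ and $0<\delta\le1$. If $N$ flags in $[0,1)^3$ satisfy $|X_{ij}|\ge\delta$ for all $j<i$, then $N\lesssim\delta^{-3/2-\varepsilon}$.

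**Proof.** A square of side $\delta/4$ contains at most one of the points, so $N\lesssim\delta^{-2}$. If the theorem fails, there are therefore configurations with $\delta=2^{-L}$, $L\to\infty$ and $N=2^{\theta L+o(L)}$, where $\theta>3/2$. We write $\lessapprox$ and $\approx$ for relations that hold up to a factor $2^{o(L)}$.

*Step (i): Boxes.* For integers $a,b\ge0$, round $t$ down to $\bar t\in2^{-a}\mathbb Z$ and $s$ down to $\bar s\in2^{-b}\mathbb Z$. An *$(a,b)$-box* consists of the flags with given values of $\bar t$, $\bar s$ and $\lfloor2^{a+b}(x-\bar s(t-\bar t))\rfloor$. The map
$$(t,x,s)\mapsto\big(2^a(t-\bar t),\ 2^{a+b}(x-\bar s(t-\bar t))\bmod1,\ 2^b(s-\bar s)\big)\tag{2}$$
sends a box into $[0,1)^3$ and multiplies each $X_{ij}$ within it by $2^{a+b}$.

Flags in one box satisfy
$$|t_j-t_i|\lesssim2^{-a},\qquad|s_j-s_i|\lesssim2^{-b},\qquad|X_{ij}|\lesssim2^{-a-b}.$$
Conversely, the flags that satisfy these bounds relative to a fixed flag meet $O(1)$ boxes. If the last bound is relaxed by a factor $\lambda\ge1$, they meet $O(\lambda)$ boxes.

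Let $B(a,b)$ count the nonempty boxes. It changes by a bounded factor when $a$ or $b$ changes by one. When $a+b=L$, the map (2) shows that each box contains $O(1)$ flags.

*Step (ii): Uniformization.* Call $(a,b)$ a *grid scale* if $a+b\le L$ and both entries are multiples of $\lceil L/\log_2L\rceil$. There are $g=O(\log^2L)$ grid scales. Classify each flag by the dyadic sizes of its boxes at these scales, and keep a class with at least $N/H$ flags, where $H=(1+\log_2N)^g=2^{o(L)}$.

At a scale where the chosen size is $\mu$, this class meets at most $N/\mu$ boxes. Repeatedly delete the contents of any box at that scale with fewer than $\mu/(2gH)$ remaining flags, doing so at all grid scales until no such box remains. At most $N/(2H)$ flags are deleted.

From now on we use the surviving flags, in their original order. Every nonempty box at a grid scale contains $\approx N/B(a,b)$ flags. By rounding, every box with $a+b\le L$ contains $\lessapprox N/B(a,b)$ flags. Along a subsequence,
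$$\tfrac32(z_1+z_2)-L^{-1}\log_2B(\lfloor Lz_1\rfloor,\lfloor Lz_2\rfloor)$$
converges uniformly to a Lipschitz function $\kappa$. We have $\kappa(0)=0$, while $\kappa=3/2-\theta<0$ on $z_1+z_2=1$. By Lemma 3.2, it suffices to prove (1).

*Step (iii): Ordered incidences at a coarse scale.* Take $a,b,k$ on the grid, with $k\ge4$ and $a+b+2k\le L$. Rescale one nonempty $(a,b)$-box by (2), and let $\nu$ be its number of flags. Its separation is now $2^{-L'}$, where $L'=L-a-b$. Put
$$p_m=\frac{B(a,b)}{B(a+m,b)},\qquad q_m=\frac{B(a,b)}{B(a,b+m)},\qquad r=\frac{B(a,b)}{B(a+k,b+k)}.$$

A *point cell* of level $m$ is given by a dyadic square of side $2^{-m}$ for $(t,x)$. A *line cell* is given by such a square for $(s,x-st)$. By Step (i), each point cell meets $O(1)$ boxes of type $(a+m,b)$, and conversely. The same holds for line cells and boxes of type $(a,b+m)$. This has three consequences.

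- Point and line cells of level $m$ contain $\lessapprox p_m\nu$ and $\lessapprox q_m\nu$ flags, respectively.
- The numbers $U,V$ of nonempty point and line cells of level $k$ satisfy $U\lessapprox1/p_k$ and $V\lessapprox1/q_k$. Indeed, the corresponding boxes have uniform size and lie within $O(1)$ boxes of type $(a,b)$.
- A point cell and a line cell of level $k$ share $\lessapprox2^kr\nu$ flags, since their intersection meets $O(2^k)$ boxes of type $(a+k,b+k)$.

Call a flag $l$ *central* if, at level $k$, at least $\nu/(4U)$ flags $j\le l$ share its point cell and at least $\nu/(4V)$ flags $i\ge l$ share its line cell. Each requirement excludes at most $\nu/4$ flags. The central flags therefore produce $\gtrapprox\nu^3p_kq_k$ triples $j\le l\le i$. Each triple has $|X_{ij}|\le4\cdot2^{-k}$, and each pair $(i,j)$ arises $\lessapprox2^kr\nu$ times. Define
$$I_m=2^m\nu^{-2}\sum_{j\le i}\chi\big(2^m\operatorname{dist}((t_j,x_j),\ell_i)\big).$$
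We have shown that
$$I_{k-4}\gtrapprox p_kq_k/r.\tag{3}$$

*Step (iv): Passage to the finest scale.* Repeated bisection of the index set splits $\{(j,i):j\le i\}$ into $O(\log(2\nu))$ families of product sets $E\times E'$, with the diagonal as one family. Within a family, the sets $E$ are disjoint, and so are the sets $E'$. Hence $\sum(|E||E'|)^{1/2}\le\nu$ for each family. Applying Lemma 3.1 to every product set gives
$$|I_m-I_{m+1}|\lessapprox2^{3m/2}(p_mq_m)^{1/2}.$$

At $m=L'$ only the terms with $i=j$ survive, since the other distances are at least $2^{-L'}/\sqrt2$. Thus $I_{L'}=2^{L'}/\nu$. This is $\lessapprox2^{3L'/2}(p_{L'}q_{L'})^{1/2}$, because $p_{L'}\nu\gtrapprox1$ and $q_{L'}\nu\gtrapprox1$. Summing over $m$ and using (3), we obtain
$$\frac{p_kq_k}{r}\lessapprox\max_{k-4\le m\le L'}2^{3m/2}(p_mq_m)^{1/2}.$$
Taking logarithms, dividing by $L$ and passing to the limit gives (1). ∎

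**Remark 3.4.** Suppose instead that the times lie in an interval of length $u$, the slopes are $O(w)$, and the $x_i$ lie in an interval of length $O(uw)$. An affine rescaling gives
$$N\lesssim(1+uw/\delta)^{3/2+\varepsilon}.\tag{4}$$

**Remark 3.5.** The exponent is sharp. Take the $M^3$ flags $(\tau/M,\ m/(2M^2),\ \tau/M)$ with integers $0\le\tau<M$ and $0\le m<M^2$. Order them by decreasing $h=m-\tau^2$. The parabola identity used in [6] gives, for $j<i$,
$$2M^2X_{ij}=h_j-h_i+(\tau_j-\tau_i)^2\ge1.$$

## 4 Construction of Small Sample Sets

A corner of a planar tube excludes a moving quadrant. We first bound the number of linearly moving corners that can each be exposed, or Pareto optimal with a margin, at some time. The proof uses the following inequality.

**Lemma 4.1 (Multilinear Kakeya [8], in the form of [9, Theorem 1]).** Let $C_1,\dots,C_T\subset\mathbb R^3$ be infinite cylinders of radius $1$, with unit directions $\omega_1,\dots,\omega_T$. Then
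$$\int_{\mathbb R^3}\Big(\sum_{i,j,k}1_{C_i}1_{C_j}1_{C_k}\,|\det(\omega_i,\omega_j,\omega_k)|\Big)^{1/2}\lesssim T^{3/2}.$$

**Theorem 4.2.** Let $0<\delta\le1$. Consider $N$ particles $\ell_i(t)=y_i+v_i(t-t_i)$, with $t_i\in[0,1]$ and $y_i,v_i\in[-1,1]^2$. Put $Y_{ij}=y_j-\ell_i(t_j)$, and suppose that
$$\max(Y_{ij})\ge\delta\qquad\text{for all }i\ne j.\tag{5}$$
Then $N\lesssim\delta^{-29/15-\varepsilon}$ for every $\varepsilon>0$.

**Proof.** We treat nearly coplanar and transverse directions separately, as in the broad-narrow method of [10]. We may assume that $\varepsilon<1/10$ and that $\delta=K^{-3}$ for a large integer $K$. Put $r=1/K$. Divide space-time into *large cubes* of side $r$ and *small cubes* of side $r^2$. A particle belongs to the cubes containing $(t_i,y_i)$.

For $y\in\mathbb R^2$, write $y^\pm=(y_1\pm y_2)/2$, so that $\max(y)=y^++|y^-|$. For all $i,j$,
$$Y_{ij}^+\ge-|Y_{ij}^-|,\qquad Y_{ij}+Y_{ji}=(v_j-v_i)(t_j-t_i).\tag{6}$$

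*Step (i): There are few occupied cubes.* The first relation in (6), used in both orders, gives
$$|y_j^+-y_i^+|\le|y_j^--y_i^-|+|t_j-t_i|.$$
The points thus lie on a Lipschitz graph. Each large cube contains $O(K^2)$ occupied small cubes, and there are $O(K^4)$ occupied small cubes in total.

*Step (ii): There are few short segments.* Give particle $i$ a label $(s,c,\bar t,\sigma)$. The entries $s,\bar t,\sigma$ are $v_i^-,t_i,v_i^+$ rounded down to $r\mathbb Z$. The entry $c$ is $y_i^--st_i$ rounded down to $r^2\mathbb Z$.

There are $O(K^3)$ choices of $(s,c)$. Two particles with the same $(s,c)$ satisfy $|Y_{ij}^-|\le r^2+r|t_j-t_i|$. By (6),
$$t_j-t_i\ge r\quad\Longrightarrow\quad v_j^+-v_i^+\ge-4r.$$
For fixed $(s,c)$, at most five labels can therefore share a value of $\bar t+\sigma$. This sum takes $O(K)$ values, so there are $O(K^4)$ labels.

If two particles share a label, then $|t_j-t_i|\le r$ and $|v_j-v_i|\lesssim r$, and (6) gives $|Y_{ij}|\lesssim r^2$. Choose one representative for each label. A cylinder of radius $Cr^2$ around its line, with $C$ an absolute constant, contains every small cube in which the label occurs. Each label occurs in $O(1)$ large cubes. If $T_B$ counts the labels occurring in a large cube $B$, then
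$$\sum_BT_B\lesssim K^4.\tag{7}$$

*Step (iii): Velocities cannot concentrate in a thin rectangle.* Fix a small cube and a rectangle in the velocity plane, of any orientation, with sides $r\le\beta\le w\lesssim1$. We claim that the number of particles in the cube with velocity in the rectangle is
$$\lesssim K^{2+\varepsilon}(w\beta)^{1/2}.\tag{8}$$

After exchanging coordinates if necessary, the long side has direction $(1,\lambda)$ with $|\lambda|\le1$. Let $v_0$ be one of the velocities in question. Write
$$y_i-t_iv_0=x_i(1,\lambda)+h_i(0,1),\qquad v_i-v_0=s_i(1,\lambda)+\sigma_i(0,1).$$
Then $|s_i|\lesssim w$ and $|\sigma_i|\le2\beta$, and
$$Y_{ij}=X_{ij}(1,\lambda)+\big(h_j-h_i-\sigma_i(t_j-t_i)\big)(0,1).$$

Both $t_i$ and $x_i$ range over intervals of length $O(K\delta)$. Cut the first into pieces of length $u=\delta/(4\beta)$ and the second into pieces of length $uw$. This produces $O(K^2\beta^2/w)$ groups.

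Order one group by increasing $h_i$. For $j<i$ we have $\max(Y_{ij})\le|X_{ij}|+\delta/2$, so (5) forces $|X_{ij}|\ge\delta/2$. By (4), the group has $O((w/\beta)^{3/2+\varepsilon})$ members. Multiplying by the number of groups proves (8).

Taking $w$ and $\beta$ of order $r$ also shows that one label accounts for $O(K^{1+\varepsilon})$ particles in a small cube.

*Step (iv): There are few crowded cubes.* By Step (i), the small cubes with at most $2K^{9/5}$ particles contribute $O(K^{29/5})$ in total. Now fix a dyadic $\rho\ge K^{-1/5}$. Consider a small cube with $\nu$ particles, where $\rho K^2\le\nu<2\rho K^2$.

Suppose that the representative velocities of three particles span a triangle of area at most $\alpha$. The vertex opposite the longest side lies in a rectangle of area $O(\alpha)$ determined by that side. The actual velocity of that particle lies in an enlarged rectangle, with sides at least $r$ and area $O(\alpha+r)$. By (8), there are $O(\nu^2K^{2+\varepsilon}(\alpha+r)^{1/2})$ such triples.

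Take $\alpha=c_0\rho^2K^{-2\varepsilon}$ with $c_0$ a small constant, and note that $\alpha\ge r$ for large $K$. At least half of the $\nu^3$ triples then have area greater than $\alpha$. Velocities are bounded, so this area is comparable to the absolute determinant of the three unit space-time directions. The sum of these determinants over triples of labels in the cube is therefore
$$\gtrsim(\nu/K^{1+\varepsilon})^3\alpha\gtrsim\rho^5K^{3-5\varepsilon}.$$

Let $P_B$ count the small cubes of this kind in a large cube $B$. Lemma 4.1, applied after rescaling to the $T_B$ cylinders from Step (ii), gives
$$P_B(\rho^5K^{3-5\varepsilon})^{1/2}\lesssim T_B^{3/2}.$$
Since also $P_B\lesssim K^2$, we obtain
$$P_B=P_B^{1/3}P_B^{2/3}\lesssim K^{-1/3+2\varepsilon}\rho^{-5/3}T_B.$$
By (7), these cubes contain $O(K^{17/3+2\varepsilon}\rho^{-2/3})$ particles in total. Summing over dyadic $\rho\ge K^{-1/5}$ gives $N\lesssim K^{29/5+2\varepsilon}\le\delta^{-29/15-\varepsilon}$. ∎

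We now turn this packing bound into a choice of samples.

**Theorem 4.3.** Under Assumption 1, $N_2(\eta)\lesssim\eta^{-29/15-\varepsilon}$ for every $\varepsilon>0$ and $0<\eta\le1$. For every $n$, we also have $N_n(\eta)\lesssim\eta^{-n}$.

**Proof.** Points with $y\notin[-A,A]^n$ can be ignored.

*Step (i): Reduction to quadrants.* Let $n=2$, and divide space-time into $O(1)$ cells of side $d/(2A+2)$. Suppose that a tube contains $(t_0,y_0)\in\mathbf W$. In each coordinate, $y_0$ is at least $d/2$ away from one of the two faces. We treat each cell and each of the four choices of faces separately, and take the union of the resulting sample sets.

After a reflection, the distant faces are the lower ones. Every $(t,y)$ in the cell of $(t_0,y_0)$ then satisfies $y\ge\gamma_L(t)$ coordinatewise.

Change coordinates to $z=y+\frac A2t^2\mathbf 1$. Both upper boundaries become convex. They therefore lie above the line $\ell$ through $(t_0,z_0)$ with velocity $\dot\gamma_U(t_0)+At_0\mathbf 1$. Consequently, the tube does not clear by $\eta$ any point of the cell for which
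$$\max(z-\ell(t))<\eta.\tag{9}$$
It suffices to find a sample satisfying (9) for each line obtained in this way.

*Step (ii): Greedy selection.* Among these lines choose an $\eta/2$-net in the uniform norm. It has $O(\eta^{-4})$ members, and each member $\ell_j$ comes with a point $(t_j,z_j)$ of the unsafe set in the cell. Say that $j$ *covers* $i$ if $\max(z_j-\ell_i(t_j))<\eta/2$. Every member covers itself.

A subfamily in which no member covers another satisfies (5), with $\delta=\eta/(4A)$, after division by $2A$. By Theorem 4.2, its size is at most some $M\lesssim\eta^{-29/15-\varepsilon/2}$. By Turán's theorem, any $m$ members contain at least $m(m/M-1)/2$ pairs in which one covers the other. Some member therefore covers at least $m/(2M)$ of them.

Select its point as a sample, remove the covered members, and repeat. After $O(M\log(2/\eta))$ selections the whole net is covered. Every line then has a sample satisfying (9).

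*Step (iii): Any dimension.* This is the standard grid argument for approximate Pareto sets [11]. Use $O(\eta^{-n})$ closed cells, of side $\eta/(2A+2)$ in $t,y_1,\dots,y_{n-1}$ and side $d$ in $y_n$. In each cell that meets $\mathbf W$, select a point of $\mathbf W$ with least $y_n$ and one with greatest $y_n$.

If a tube meets $\mathbf W$ in a cell, its $n$-th interval at that time has length at least $d$. It therefore contains one of the two extreme values. The corresponding sample is within $\eta/2$ of the tube at the sample's own time. ∎

## 5 Case Study

We give two constructions. The first limits every sampling rule for cubic tubes, a template used for the planar robot in [1]. The second concerns adding samples one at a time.

### 5.1 Cubic Tubes of Fixed Minimum Width

**Theorem 5.1.** Let $n\ge2$ and $\varepsilon>0$. For every sufficiently small $\eta$, there is a finite unsafe set $\mathbf W$ with
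$$N(\mathbf W,\eta)=|\mathbf W|\gtrsim\eta^{-(n-1/4)+\varepsilon}.$$
This remains true if soundness is required only for cubic tubes that satisfy Assumption 1 and start and end at $[-1,1]^n$. One such tube avoids $\mathbf W$ with a margin independent of $\eta$.

**Proof.** Put $\delta=90\eta$.

*Step (i): Planar flags.* We construct $\gtrsim\delta^{-7/4+\varepsilon}$ flags with $t_i\in[1/3,2/3]$, $|x_i|\le1$ and $|s_i|\le1$, such that
$$|X_{ij}|+(t_j-t_i)^2\ge\delta\qquad(i\ne j).\tag{10}$$
They form an array of translates of Pohoata's trace-zero configuration [7].

Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of degree $D\ge\max\{2,1/\varepsilon\}$. Its Minkowski embedding is a full lattice in $\mathbb R^D$. Hence for each real $\xi$ there is $\langle\xi\rangle\in\mathcal O$, within $O(1)$ of $\xi$, whose other conjugates are $O(1)$.

Let $M$ be a large integer and $J=M^{2D}$. Take all flags
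$$t=\langle5Ma\rangle+\tau,\qquad x=\langle10M^2b\rangle+\zeta+\tau^2,\qquad s=2\tau,$$
where $a,b\in[1;J]$ and $\tau,\zeta\in\mathcal O$ satisfy the following conditions:

- all conjugates of $\tau$ have modulus at most $M$;
- all conjugates of $\zeta$ have modulus at most $M^2$, and $\operatorname{Tr}\zeta=0$.

Counting lattice points gives $\gtrsim J^2M^DM^{2(D-1)}=M^{7D-2}$ choices.

For two distinct choices, $X=x'-x-s(t'-t)$ lies in $\mathcal O$, and its other conjugates are $O(M^2)$. If $X\ne0$, its norm is a nonzero integer, so $|X|\gtrsim M^{-2(D-1)}$. If $X=0$ and $a=a'$, then
$$0=\langle10M^2b'\rangle-\langle10M^2b\rangle+\zeta'-\zeta+(\tau'-\tau)^2.$$
The last three terms have total modulus at most $6M^2$, so $b=b'$. Taking traces gives $\tau=\tau'$, and then $\zeta=\zeta'$, a contradiction. Thus $X=0$ implies $a\ne a'$ and $|t'-t|\ge M$.

Rescale by
$$(t,x,s)\mapsto\Big(\frac12+\frac t{50MJ},\ \frac x{100M^2J},\ \frac s{2M}\Big).$$
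The left side of (10) is now at least $cM^{-4D}$ for a constant $c>0$. The largest $M$ with $cM^{-4D}\ge\delta$ gives $\gtrsim\delta^{-7/4+1/(2D)}$ flags.

*Step (ii): Exposed corners.* For $n=2$, set
$$y_i=(t_i^2+x_i,\ t_i^2-x_i),\qquad v_i=(2t_i+s_i,\ 2t_i-s_i).$$
Then $\max(Y_{ij})=|X_{ij}|+(t_j-t_i)^2\ge\delta$ for $i\ne j$.

For $n>2$, make a copy of these particles for each $q\in(\delta\mathbb Z\cap[0,1/n])^{n-2}$. Append the constant coordinates $q$, and subtract $\sum_kq_k$ from the first two coordinates. Compare a line from copy $q$ with a point from copy $q'\ne q$. Either $q'_k\ge q_k+\delta$ for some $k$, or $\sum_kq'_k\le\sum_kq_k-\delta$. In both cases $\max(Y_{ij})\ge\delta$.

We obtain $\gtrsim\delta^{-(n-1/4)+\varepsilon}$ particles, with $\|y_i\|_\infty\le2$ and $\|v_i\|_\infty\le7/3$.

*Step (iii): Tubes.* Put $\varphi(t)=t(1-t)/10$. Let $\mathbf W$ consist of the points $w_j=(t_j,\mathbf 1+\varphi(t_j)y_j)$. Define the cubic tube $\Gamma_i$ by
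$$\gamma_L(t)=-\mathbf 1,\qquad\gamma_U(t)=\mathbf 1+\varphi(t)\big(\ell_i(t)+\tfrac\delta2\mathbf 1\big).$$
It starts and ends at $[-1,1]^n$. The last factor has coordinates of modulus at most $4$. Hence the width is at least $1.9$, and the boundaries and their first two derivatives are bounded by $1.4$. Assumption 1 holds.

The tube $\Gamma_i$ contains $w_i$ in its interior. Since $\varphi(t_j)\ge1/45$, it clears every other point of $\mathbf W$ by $\delta/90=\eta$. No $\eta$-sound set can therefore omit $w_i$.

Finally, the tube with $\gamma_L=-\mathbf 1$ and $\gamma_U=(1-3\varphi)\mathbf 1$ clears all of $\mathbf W$ by $1/45$. ∎

### 5.2 Counterexample-Guided Sampling

One can also solve the SOP, add an unsafe point inside the resulting tube, and repeat. A *run* is a sequence of tubes $\Gamma_i$ and points $w_i\in\mathbf W$ such that $\Gamma_i$ contains $w_i$ and clears $w_1,\dots,w_{i-1}$ by $\eta$. Any feasible tube and any violating point may be returned. The loop stops when a tube is safe or the margin $\eta$ is infeasible.

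**Theorem 5.2.** Let $n=1$ and $\varepsilon>0$. Under Assumption 1, every run has length $O(\eta^{-7/4-\varepsilon})$, with a constant independent of $d$. If $d\le\eta$, there is an unsafe set with a run of length $\Omega(\eta^{-7/4})$.

**Proof.** *Step (i): Upper bound.* Let $\gamma_i$ be a constant convex combination of the two boundaries of $\Gamma_i$ that passes through $w_i$. Its graph misses the earlier samples vertically by at least $\eta$.

Divide space-time into $O(1/\eta)$ squares of side $u=\sqrt{\eta/A}$. Over the time interval of the square containing $w_i$, the tangent to $\gamma_i$ at $w_i$ differs from $\gamma_i$ by at most $\eta/2$. By (4), each square contains $O((u/\eta)^{3/2+\varepsilon})$ samples. The total is $O(\eta^{-7/4-\varepsilon})$.

*Step (ii): Lower bound.* Take the flags $(p/M^3,\ m/M^4,\ 2\tau/M)$ with integers $M^3/3\le p\le2M^3/3$ and $0\le m<M^4$, where $\lfloor p/M\rfloor$ is even and $\tau=p\bmod M$. There are $\gtrsim M^7$ of them. Order them by decreasing $m-\tau^2$.

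Every $X_{ij}$ lies in $M^{-4}\mathbb Z$. By the identity in Remark 3.5, $X_{ij}=0$ with $j<i$ forces different values of $\lfloor p/M\rfloor$, and hence $|t_j-t_i|\ge M^{-2}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ outside $(-1,1)$. The curve
$$\ell_i(t)+\tfrac12M^{-4}\psi\big(M^2(t-t_i)\big)$$
has bounded $C^2$ norm and passes through its own point. It misses every earlier point by at least $M^{-4}/2$.

Multiply the curves by a fixed smooth function that vanishes at $0$ and $1$ and equals a small constant $c$ on $[1/3,2/3]$. Let $\mathbf W$ consist of the correspondingly scaled points. Thicken each curve by $\eta$ on both sides, and choose $M$ largest with $cM^{-4}\ge4\eta$. The resulting tubes satisfy Assumption 1, share their endpoints, and form the required run. ∎

### Discussion and Comparison

The table compares the bounds under Assumption 1.

| Setting | Net used in [1] | Upper bound | Lower bound |
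|---|---|---|---|
| Samples, $n=2$, fixed $d$ | $\eta^{-3}$ | $\eta^{-29/15-\varepsilon}$ | $\eta^{-7/4+\varepsilon}$ |
| Samples, $n\ge3$, fixed $d$ | $\eta^{-(n+1)}$ | $\eta^{-n}$ | $\eta^{-(n-1/4)+\varepsilon}$ |
| Longest run, $n=1$, $d\le\eta$ | $\eta^{-2}$ | $\eta^{-7/4-\varepsilon}$ | $\eta^{-7/4}$ |

For $n\ge2$ and fixed width, the sampling exponent of [1] can thus be lowered by $1$, but not by more than $5/4$. For two outputs it can be lowered by any amount less than $16/15$.

These are worst-case asymptotic bounds. The hard unsafe sets depend on $\eta$, and the constant in Theorem 3.3 is not explicit. The last lower bound uses smooth tubes rather than polynomials of fixed degree.

## 6 Conclusion and Future Work

For planar box tubes with fixed minimum width and bounded derivatives, the worst-case sampling exponent lies between $7/4$ and $29/15$. The upper bound follows from an ordered incidence theorem with the sharp exponent $3/2$.

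We have not closed the planar gap, and we conjecture that $7/4$ is the true exponent. By the proof of Theorem 4.3, any improvement of Theorem 4.2 would reduce the number of samples accordingly. Whether the exponent is strictly less than $n$ for $n\ge3$ also remains open.

## Appendix A. Proof of the Maximum Principle

A linear function $\xi\cdot z$ with $\xi_1+\xi_2<0$ violates (1). We reduce Lemma 3.2 to this fact, using the idea of Fitzpatrick [12] and Preiss [13] that an extremal slope forces differentiability.

Suppose that the conclusion fails. Choose $0<\epsilon<\kappa(0)-\max_{z_1+z_2=1}\kappa$, and let $\Lambda>\epsilon$ be a Lipschitz constant of $\kappa$. Put $Q=[0,\infty)^2$ and
$$S_f(z,m)=\tfrac12\big(f(z+me_1)+f(z+me_2)\big).$$
Call $f:Q\to\mathbb R$ *admissible* if it is $\Lambda$-Lipschitz, vanishes at $0$, and satisfies (1).

*Step (i): Compactness.* Let $f_j$ be $\Lambda$-Lipschitz functions that vanish at $0$ and satisfy (1). Their domains may be $Q$ or triangles $\{z\in Q:z_1+z_2\le R_j\}$ with $R_j\to\infty$. Suppose that, for a fixed $\epsilon'>0$,
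$$S_{f_j}(0,m)\le-\epsilon'm\quad\text{wherever defined}.\tag{11}$$
A subsequence converges locally uniformly, and its limit is admissible. Indeed, $S_{f_j}(z,m)\le\Lambda|z|-\epsilon'm$, whereas $S_{f_j}(z,k)\ge-\Lambda(|z|+k)$. For fixed $z$ and $k$, the supremum in (1) can therefore be restricted to a bounded range independent of $j$. The inequality then passes to the limit.

Inequality (1) is preserved by the rescalings $w\mapsto(f(z+\lambda w)-f(z))/\lambda$. We call their subsequential limits as $\lambda\downarrow0$ *blow-ups* at $z$.

*Step (ii): An extremal slope.* Let $\mathcal K$ be the set of $\xi\in\mathbb R^2$ with $\xi_1+\xi_2<0$ for which some admissible $f$ satisfies $f(w)\le\xi\cdot w$ on $Q$. The Lipschitz bound gives $\xi_1,\xi_2\ge-\Lambda$, and hence $\mathcal K\subset[-\Lambda,\Lambda]^2$.

The function $\kappa(z)+\epsilon(z_1+z_2)$ attains its maximum away from the line $z_1+z_2=1$. By Step (i), a blow-up of $\kappa$ at a maximizer shows that $(-\epsilon,-\epsilon)\in\mathcal K$.

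Put $c=(\Lambda^2/\epsilon)\mathbf 1$. Expanding squared distances shows that every $\xi\in\mathcal K$ at least as far from $c$ as $(-\epsilon,-\epsilon)$ satisfies
$$\xi_1+\xi_2\le-\epsilon.\tag{12}$$
Step (i) therefore applies to a maximizing sequence, so some $\xi\in\mathcal K$ maximizes $|\xi-c|$. Fix this $\xi$ and a corresponding $f$. Put $\rho=|\xi-c|$ and $F(z)=f(z)-\xi\cdot z$. Then $F\le0=F(0)$, and $F$ is $3\Lambda$-Lipschitz.

*Step (iii): A regularization.* For $z\in\mathbb R^2$, define
$$G(z)=\max_{z'\in Q}\big(F(z')-\tfrac\epsilon4|z-z'|\big).$$
This function is $\epsilon/4$-Lipschitz, and $G\le0=G(0)$. Suppose that $G$ is differentiable at $z$ with gradient $g$, and let $z'$ be a maximizer. For $w\in Q$,
$$F(z'+w)-F(z')\le G(z+w)-G(z).$$
The right side is at most $\epsilon|w|/4$ for all $w$, and equals $g\cdot w+o(|w|)$ as $w\to0$.

By the first fact and (12), the rescalings of $f$ at $z'$ satisfy (11) with $\epsilon'=\epsilon/4$. By the second, a blow-up at $z'$ lies below $(\xi+g)\cdot w$. The coordinates of $\xi+g$ have negative sum, so $\xi+g\in\mathcal K$. Extremality gives $|\xi+g-c|\le\rho$.

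By Rademacher's theorem this holds at almost every $z$. Hence $G(z)+(\xi-c)\cdot z$ is $\rho$-Lipschitz. With the unit vector $e=(c-\xi)/\rho$, whose coordinates are positive, we get
$$G(z)\ge\rho\,(e\cdot z-|z|).$$
In particular, $G(Te+w)\to0$ as $T\to\infty$, for each fixed $w$.

*Step (iv): Contradiction.* For $z\in Q$ with maximizer $z'$, we have $F(z')\ge G(z)$ and $\frac\epsilon4|z-z'|\le-G(z)$. Therefore
$$0\ge F(z)\ge(1+12\Lambda/\epsilon)\,G(z),$$
and $F(Te+w)\to0$ for each fixed $w\in Q$.

Apply (1) to $f$ with $z=Te$ and $k=1$. The left side equals $\xi\cdot z+o(1)$. By $F\le0$ and (12), the right side is at most $\xi\cdot z-\epsilon/2$. This is impossible for large $T$. ∎
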